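# Resolvent Characterization and Sharp Finite-Time Bounds for Nesterov's Dynamics in Non-Normal Quadratic Games

Claude

*Autonomous unpublished manuscript*

## Introduction

When the players of a quadratic game follow the ODE model of Nesterov's accelerated gradient descent (NAGD) [3], their joint action obeys $\ddot x+\frac rt\dot x+\mathcal Gx=0$, where the pseudo-gradient matrix $\mathcal G$ need not be symmetric. Asymmetry can destroy stability [4]. For $r=3$ and normal $\mathcal G$, Paek [1] showed that the dynamics are stable exactly when the spectrum lies in $[0,\infty)$, and that the nonzero modes then decay like $t^{-3/2}$. The sequel [2] covers diagonalizable matrices and bounds the transient by the condition number of an eigenbasis. It leaves Jordan blocks and $r\ne3$ open. A real normal matrix with real spectrum is symmetric, so every stable game with asymmetric $\mathcal G$ is non-normal. For such games the eigenvalues do not determine how far a trajectory overshoots or how long it takes to settle.

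This paper treats every real $N\times N$ matrix $\mathcal G$ and every $r>1$. We replace the eigenbasis by constants $\mathcal K_\alpha(\mathcal G)$, $\alpha\ge0$, which measure the growth of the resolvent near $[0,\infty)$ and equal $1$ in the stable case of [1]. Stability is equivalent to $\mathcal K_{r/2}(\mathcal G)<\infty$. If $\mathcal K_\alpha(\mathcal G)<\infty$ for some $\alpha\le r/2$ and the nonzero eigenvalues are at least $\mu$, a trajectory started at rest at time $0$ satisfies
$$
\|x(t)-x_\infty\|\le C_{r,\alpha}\,\mathcal K_\alpha(\mathcal G)\sum_{j=1}^{N}\big(j+t\sqrt\mu\,\big)^{\alpha-r/2}\,\|x(0)\|,
$$
where $x_\infty$ is the spectral projection of $x(0)$ onto the null space. For $N\ge4\lceil\alpha\rceil+4$, this bound is optimal at every $t$, $\mu$ and $N$, up to a factor depending only on $r$ and $\alpha$.

For $\alpha>0$ we deduce a damping threshold: the overshoot is bounded in terms of $\mathcal K_\alpha(\mathcal G)$, independently of the number of players, exactly when $r>2\alpha+2$. For $2\alpha\le r<2\alpha+2$, its worst-case order is $N^{\alpha+1-r/2}$. This order is reached by strongly monotone games that are arbitrarily close to being decoupled.

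## Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\mathcal N(\mathcal G)$ for the null space, and $\rho$ for the spectral radius of $\mathcal G$. Throughout,
$$
r>1,\qquad \nu\triangleq\frac{r-1}2,\qquad \alpha\ge0,\qquad \delta\triangleq\frac r2-\alpha .
$$
The positive constants $C,c$ depend only on $r$ and $\alpha$ unless stated otherwise, and $a\asymp b$ means $cb\le a\le Cb$. For $\tau\ge0$, comparison with an integral gives
$$
S_N(\tau)\triangleq\sum_{j=1}^N(j+\tau)^{-\delta}\asymp
\begin{cases}
\min\{N,1+\tau\}(1+\tau)^{-\delta},&\delta>1,\\
\log\big(1+N/(1+\tau)\big),&\delta=1,\\
N(N+\tau)^{-\delta},&0\le\delta<1.
\end{cases}\tag{1}
$$

### Quadratic Games and the NAGD Dynamics

Player $i$ controls $x_i\in\mathbb R$ and has cost $x^\top Q_ix$, with $Q_i$ symmetric. The pseudo-gradient is $\mathcal Gx$, where $\mathcal G_{ij}=2(Q_i)_{ij}$, and every real matrix arises in this way. If all $\mathcal G_{ii}\ge0$, the set of Nash equilibria is $\mathcal N(\mathcal G)$. We study
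$$
\ddot x(t)+\frac rt\dot x(t)+\mathcal Gx(t)=0,\qquad x(t_0)=x_0,\quad\dot x(t_0)=v_0,\qquad t\ge t_0\ge0. \tag{2}
$$
If $t_0=0$, we take the regular solution, which has $v_0=0$. For $t_0>0$, Lyapunov stability refers to the state $(x,\dot x)$ and the initial time $t_0$. By linearity, it is equivalent to boundedness of every state trajectory.

Let $X_{\mathcal G}(t)$ be the matrix solution with $X_{\mathcal G}(t_0)=I$ and $\dot X_{\mathcal G}(t_0)=0$. The *overshoot* is
$$
\mathcal M(\mathcal G)\triangleq\sup_{t\ge t_0}\|X_{\mathcal G}(t)\|.
$$
We call $\mathcal G$ *admissible* if its spectrum lies in $[0,\infty)$ and all its Jordan blocks at $0$, if any, have size one. In that case $\Pi$ denotes the projector onto $\mathcal N(\mathcal G)$ along the range of $\mathcal G$. The size of the largest Jordan block of $\mathcal G$ is denoted by $m$.

### Bessel Functions

Put $\psi_1(w)=w^{-\nu}I_\nu(w)$ and $\psi_2(w)=w^{-\nu}K_\nu(w)$, with principal branches. We use the following classical facts [6, Chapter 10].

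**(B1)** Both functions solve $\psi''+\frac rw\psi'=\psi$. Moreover,
$$
\psi_1'=w^{-\nu}I_{\nu+1},\qquad \psi_2'=-w^{-\nu}K_{\nu+1},\qquad I_\nu K_{\nu+1}+I_{\nu+1}K_\nu=1/w.
$$

**(B2)** By Hankel's expansions, $\psi_1,\psi_2,\psi_1',\psi_2'$ are $O(|p|^{-r/2})$ on the half-strip $|\Re p|\le1$, $\Im p\ge1$. On either edge $p=\pm1+is$, each has the form
$$
s^{-r/2}\big[e^{is}(c_1+c_2/s)+e^{-is}(c_3+c_4/s)\big]+O(s^{-r/2-2}),\qquad c_1,\dots,c_4\in\mathbb C .
$$

**(B3)** $K_{\nu+1}$ has no zeros in $\Re w\ge0$. Together with the expansions at $0$ and $\infty$, this gives, on that half-plane,
$$
|w^{\nu+1}K_\nu(w)|\le C(1+|w|)^{r/2}e^{-\Re w},\qquad |w^{\nu+1}K_{\nu+1}(w)|\ge c(1+|w|)^{r/2}e^{-\Re w}.
$$

**(B4)** The even entire function $\Phi(\omega)=\Gamma(\nu+1)(2/\omega)^\nu J_\nu(\omega)$ satisfies, for each $l\ge0$,
$$
\Phi^{(l)}(\omega)=c_r\,\omega^{-r/2}\Big[\cos\Big(\omega-\frac{r\pi}4+\frac{l\pi}2\Big)+O(1/\omega)\Big]\quad(\omega\to+\infty),\qquad c_r>0.
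$$

For $t_0=0$ we have $X_{\mathcal G}(t)=\Phi(t\sqrt{\mathcal G})$, read as a power series in $t^2\mathcal G$. By (B4), there is $\omega_r\ge1$ such that
$$
(-1)^\ell\,\Phi(\omega)\ge c\,\omega^{-r/2}\qquad\text{whenever }\ \omega=\tfrac{r\pi}4+\pi\ell\ge\omega_r,\ \ \ell\in\mathbb Z. \tag{3}
$$
We call such an $\omega$ a *peak of sign* $(-1)^\ell$.

### Scope of This Paper

Theorem 1 gives the stability characterization and the finite-time bound. When $t_0>0$, the constant in that bound also depends on an upper bound for $t_0^2\rho$. Theorem 2 and Corollary 1 give the matching lower bounds, for $t_0=0$.

## Resolvent Constants

Let $R(p)\triangleq p(p^2I+\mathcal G)^{-1}$, write $\sigma=\Re p$, and define
$$
\mathcal K_\alpha(\mathcal G)\triangleq\sup_{\sigma>0}\ \frac{\sigma^{\alpha+1}}{|p|^\alpha}\,\|R(p)\|. \tag{4}
$$
The value is $\infty$ if $R$ has a pole with $\sigma>0$. This quantity is nonincreasing in $\alpha$, and it is at least $1$ because $pR(p)\to I$ as $p\to+\infty$. It is unchanged by orthogonal similarity and by multiplying $\mathcal G$ by a positive scalar. For a direct sum, it is the maximum over the summands.

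For real $\omega$,
$$
\frac p{p^2+\omega^2}=\frac12\Big(\frac1{p-i\omega}+\frac1{p+i\omega}\Big),\qquad\text{so}\qquad\Big|\frac p{p^2+\omega^2}\Big|\le\frac1\sigma. \tag{5}
$$
Hence $\mathcal K_0(\mathcal G)\le\|V\|\|V^{-1}\|$ whenever $V^{-1}\mathcal GV$ is diagonal and nonnegative. In particular, $\mathcal K_\alpha=1$ for symmetric positive semidefinite matrices.

**Proposition 1** (Finiteness of the resolvent constant). *$\mathcal K_\alpha(\mathcal G)<\infty$ if and only if $\mathcal G$ is admissible and $m\le\alpha+1$. In that case $\|\Pi\|\le\mathcal K_\alpha(\mathcal G)$.*

*Proof.* **(⇒)** As $p$ ranges over $\sigma>0$, the point $-p^2$ ranges over $\mathbb C\setminus[0,\infty)$. So the spectrum lies in $[0,\infty)$. If the largest block at $0$ has size $l$, then $\|pR(p)\|$ has order $p^{2-2l}$ as $p\downarrow0$, which forces $l=1$. Thus $pR(p)\to\Pi$, and $\|\Pi\|\le\mathcal K_\alpha(\mathcal G)$. If the largest block at $\omega^2>0$ has size $l$, then $R$ has a pole of order $l$ at $i\omega$. Taking $p=\sigma+i\omega$ with $\sigma\downarrow0$ gives $l\le\alpha+1$.

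**(⇐)** By partial fractions, $R$ is a finite sum of matrix multiples of $(p-i\omega)^{-l}$. Here $\omega\in\mathbb R$ and $1\le l\le\alpha+1$, with $l=1$ if $\omega=0$. The quantity $\sigma^{\alpha+1}|p|^{-\alpha}|p-i\omega|^{-l}$ is at most $|p|^{1-l}$. If $\omega\ne0$, it is also bounded on $|p|\le|\omega|/2$. So it is bounded on $\sigma>0$ in every case. □

The estimate (4) degenerates on the imaginary axis. A classical subharmonicity argument repairs it away from the poles.

**Lemma 1** (Crossing the imaginary axis). *If $R$ has no pole in the disc $|p-p_0|\le d$, then*
$$
\|R(p_0)\|\le\mathcal K_\alpha(\mathcal G)\,(|p_0|+d)^\alpha\,(2/d)^{\alpha+1}.
$$

*Proof.* Since $R$ is odd, $\|R(p)\|\le\mathcal K_\alpha(\mathcal G)|p|^\alpha|\Re p|^{-\alpha-1}$ whenever $\Re p\neq0$. For $|\zeta|=1$,
$$
|\Re(p_0+d\zeta)|=\big|\tfrac d2\zeta^2+(\Re p_0)\zeta+\tfrac d2\big|.
$$
By Jensen's formula, the mean of $\log|\Re p|$ on the boundary circle is at least $\log(d/2)$. Now apply the sub-mean-value inequality to $\log|v^*R(p)u|$, for arbitrary unit vectors $u,v$. □

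The dimension enters through the next lemma. It is a weighted form of the estimate used by LeVeque and Trefethen [7] and sharpened by Spijker [8].

**Lemma 2** (Variation of a weighted rational function). *Let $g$ be a quotient of complex polynomials of degree at most $d$, with no pole on $[a,b]\subset(0,\infty)$. The total variation of $s^{-r/2}g(s)$ on $[a,b]$ is at most $4(4d+1)\max_{[a,b]}|s^{-r/2}g(s)|$.*

*Proof.* Each of $\Re g$ and $\Im g$ is a quotient $P/Q$ of real polynomials of degree at most $2d$. The derivative of $s^{-r/2}P/Q$ has the sign of $s(P'Q-PQ')-\frac r2PQ$, which has degree at most $4d$. So there are at most $4d+1$ intervals of monotonicity, and each contributes at most twice the maximum. □

## Resolvent Analysis for Arbitrary Pseudo-Gradients

### From the resolvent to the trajectory

**Null-space component.** If $\mathcal G$ is admissible, applying $\Pi$ to (2) and integrating gives
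$$
\Pi\dot x(t)=\Big(\frac{t_0}t\Big)^r\Pi v_0,\qquad \Pi x(t)=\Pi x_0+\frac{t_0}{r-1}\Big(1-\Big(\frac{t_0}t\Big)^{r-1}\Big)\Pi v_0. \tag{6}
$$

**Closed-form solution.** For $t_0>0$, let $f_1(t,\lambda)$ and $f_2(t,\lambda)$ solve $\ddot y+\frac rt\dot y+\lambda y=0$, with $(y(t_0),t_0\dot y(t_0))$ equal to $(1,0)$ and $(0,1)$ respectively. They are entire in $\lambda$, and for every matrix $\mathcal G$,
$$
x(t)=f_1(t,\mathcal G)x_0+f_2(t,\mathcal G)\,t_0v_0 .
$$
Checking the initial values with (B1) gives, for $|\arg p|<\pi$,
$$
f_j(t,-p^2)=\sum_{l=1}^2a_{jl}(t_0p)\,\psi_l(tp),\qquad
\big[a_{jl}(w)\big]=\begin{bmatrix}w^{\nu+1}K_{\nu+1}(w)&w^{\nu+1}I_{\nu+1}(w)\\ w^\nu K_\nu(w)&-w^\nu I_\nu(w)\end{bmatrix}. \tag{7}
$$
For $t_0=0$ only $f_1$ is needed, and (7) holds with $a_{11}(0)=2^\nu\Gamma(\nu+1)$ and $a_{12}(0)=0$.

On bounded subsets of $|\arg w|\le3\pi/4$,
$$
a_{jl}(w)=O(1),\qquad a_{jl}'(w)=O\big(|w|^{\min\{\nu,1\}-1}\big). \tag{8}
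$$
This follows from $(w^\nu K_\nu)'=-w^\nu K_{\nu-1}$, $(w^\nu I_\nu)'=w^\nu I_{\nu-1}$, the same identities with $\nu+1$, and the expansions at $0$.

**Lemma 3** (Finite-time estimate). *Let $\alpha\le r/2$, $\mathcal K_\alpha(\mathcal G)<\infty$ and $t_0^2\rho\le L$. Suppose that the nonzero eigenvalues of $\mathcal G$ are at least $\mu\ge0$, and put $n(t)=\min\{N,\lceil1+t\sqrt\rho\,\rceil\}$. Then, for all positive $t\ge t_0$,*
$$
\|(I-\Pi)x(t)\|+\frac{t\,\|(I-\Pi)\dot x(t)\|}{1+t\sqrt\rho}\le C_{r,\alpha,L}\,\mathcal K_\alpha(\mathcal G)\,S_{n(t)}(t\sqrt\mu)\,\big(\|x_0\|+t_0\|v_0\|\big). \tag{9}
$$

*Proof.* In this proof constants may also depend on $L$. Write $\mathcal K=\mathcal K_\alpha(\mathcal G)$. Rescaling time replaces $(\mathcal G,t_0,t)$ by $(t^2\mathcal G,t_0/t,1)$, so we may assume $t=1$ and $t_0\le1$. The case $\mathcal G=0$ is trivial. Otherwise $\tau\triangleq\sqrt\mu\le\sqrt\rho$. Set
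$$
s_-=\max\{2,\tau/2\},\qquad s_+=4+2\sqrt\rho .
$$
Let $f$ be any of the functions $f_j(1,\cdot)$ and $\partial_tf_j(1,\cdot)/s_+$. It suffices to prove $\|f(\mathcal G)(I-\Pi)\|\le C\mathcal KS_{n(1)}(\tau)$.

**Step 1 (The scalar factor).** The function $F(p)=f(-p^2)$ is even and entire. On the rectangle $\Omega=\{|\Re p|\le1,\ |\Im p|\le s_+\}$ we have $|t_0p|\le5+2\sqrt L$. We claim that
$$
|F(p)|\le C(1+|p|)^{-r/2}\qquad(p\in\Omega). \tag{10}
$$
For $|\Im p|\ge1$, this follows from (7), (8), (B2) and evenness. By (7), (8) and evenness, $|F|\le C$ on the boundary of the remaining square, and the maximum principle covers its interior.

By (8), the functions $s\mapsto a_{jl}(t_0(\pm1+is))$ have total variation at most
$$
C\int_0^{5+2\sqrt L}y^{\min\{\nu,1\}-1}dy\le C
$$
on $[1,s_+]$. The factor $p/s_+$ produced by the time derivative is also bounded, with bounded variation. So (B2) gives, on either edge $p=\pm1+is$ with $1\le s\le s_+$,
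$$
F(p)=s^{-r/2}\big[e^{is}h_1(s)+e^{-is}h_2(s)\big]+O(s^{-r/2-2}), \tag{11}
$$
where $h_1,h_2$ have supremum and total variation at most $C$.

**Step 2 (The contour).** Suppose first that $\tau\ge4$, and let $\Omega'=\Omega\cap\{\Im p\ge s_-\}$. The substitution $z=-p^2$ in Cauchy's formula gives
$$
f(\mathcal G)(I-\Pi)=\frac1{\pi i}\oint_{\partial\Omega'}F(p)R(p)\,dp .
$$
A disc of radius $s_\pm/4$ centered on the horizontal side at height $s_\pm$ contains no pole of $R$. Lemma 1 gives $\|R\|\le C\mathcal K/s_\pm$ on that side. By (10), the horizontal sides contribute at most $C\mathcal Ks_-^{-\delta}$.

If $\tau<4$, then $s_-=2$. The image of $\partial\Omega$ winds twice around every eigenvalue, so
$$
f(\mathcal G)(I-\Pi)=\frac1{2\pi i}\oint_{\partial\Omega}F(p)R(p)\,dp-F(0)\Pi .
$$
The upper and lower halves of the contour contribute equally, because $FR$ is odd. The top side is estimated as before. The vertical pieces with $|\Im p|\le2$ and the term $F(0)\Pi$ contribute at most $C\mathcal K$, by (4), (10) and Proposition 1.

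In both cases, up to an error $C\mathcal Ks_-^{-\delta}$, only the segments $p=\pm1+is$ with $s_-\le s\le s_+$ remain.

**Step 3 (The vertical sides).** Fix one segment and unit vectors $u,v$, and put $g(s)=v^*R(\pm1+is)u$. This is a rational function of degree at most $2N$, and $|s^{-r/2}g(s)|\le C\mathcal Ks^{-\delta}$. Since $\delta\ge0$, the remainder in (11) contributes at most $C\mathcal Ks_-^{-\delta}$. The main terms are
$$
\int_{s_-}^{s_+}e^{\pm is}h_l(s)\,s^{-r/2}g(s)\,ds .
$$
On $s\le s_-+N$, we bound the integrand by $C\mathcal Ks^{-\delta}$. If $s_+>s_-+N$, we integrate by parts on $[s_-+N,s_+]$. By Lemma 2, that part is at most
$$
CN\mathcal K(s_-+N)^{-\delta}\le C\mathcal K\int_{s_-}^{s_-+N}s^{-\delta}ds .
$$
Altogether,
$$
\|f(\mathcal G)(I-\Pi)\|\le C\mathcal K\Big(s_-^{-\delta}+\int_{s_-}^{s_-+\min\{N,s_+\}}s^{-\delta}ds\Big).
$$
Since $s_-\ge(1+\tau)/3$ and $\min\{N,s_+\}\le4n(1)$, the right side is at most $C\mathcal KS_{n(1)}(\tau)$. □

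### From the trajectory to the resolvent

For the converse we write the resolvent as a Bessel transform of the trajectory. For $t_0=0$, this representation is familiar from the theory of the abstract Euler–Poisson–Darboux equation; see Glushak [9].

**Lemma 4** (Converse estimate). *For every $\mathcal G$ and every $t_0\ge0$, $\ \mathcal K_{r/2}(\mathcal G)\le C_r\,\mathcal M(\mathcal G)$.*

*Proof.* Assume $\mathcal M=\mathcal M(\mathcal G)<\infty$ and write $X=X_{\mathcal G}$. From $(t^r\dot X)'=-t^r\mathcal GX$ we get $\dot X=O(t)$. Fix $p$ with $\sigma>0$. The function $y(t)=\psi_2(pt)$ and its derivative decay exponentially, and
$$
\frac d{dt}\big[t^r(\dot yX-y\dot X)\big]=t^ry\,(p^2I+\mathcal G)X .
$$
Integrate over $(t_0,\infty)$ and multiply by $p^r$. Using (B1), we obtain
$$
(p^2I+\mathcal G)\int_{t_0}^\infty(pt)^{\nu+1}K_\nu(pt)X(t)\,dt=p\,a_{11}(pt_0)\,I .
$$
By (B3), $a_{11}(pt_0)\ne0$. Hence $p^2I+\mathcal G$ is invertible, and (B3) gives
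$$
\|R(p)\|\le C\mathcal M\int_{t_0}^\infty\Big(\frac{1+|p|t}{1+|p|t_0}\Big)^{r/2}e^{-\sigma(t-t_0)}dt\le C\mathcal M\int_0^\infty(1+|p|s)^{r/2}e^{-\sigma s}ds .
$$
Since $1+|p|s\le(|p|/\sigma)(1+\sigma s)$, the last integral is at most $C|p|^{r/2}\sigma^{-r/2-1}$. □

Lemmas 3 and 4 yield the main theorem.

**Theorem 1** (Resolvent characterization and finite-time bound). *Let $\mathcal G\in\mathbb R^{N\times N}$ be arbitrary and let $r>1$.*

1. ***Stability.*** *For $t_0>0$, the following are equivalent:*
   - *the origin of (2) is Lyapunov stable;*
   - *$\mathcal K_{r/2}(\mathcal G)<\infty$;*
   - *$\mathcal G$ is admissible and $m\le1+r/2$.*

2. ***Convergence.*** *For $t_0>0$, every solution $x(t)$ converges if and only if $\mathcal G$ is admissible and $m<1+r/2$. In that case*
$$
\dot x(t)\to0,\qquad x(t)\to\Pi\Big(x_0+\frac{t_0}{r-1}v_0\Big),\qquad (I-\Pi)x(t)=O(t^{\,m-1-r/2}).
$$
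*If $\mathcal G\ne0$, some solution attains this rate.*

3. ***Finite-time bound.*** *Let $t_0\ge0$, $t_0^2\rho\le L$, $0\le\alpha\le r/2$ and $\mathcal K_\alpha(\mathcal G)<\infty$. If the nonzero eigenvalues are at least $\mu\ge0$, then for all positive $t\ge t_0$,*
$$
\|(I-\Pi)x(t)\|\le C_{r,\alpha,L}\,\mathcal K_\alpha(\mathcal G)\sum_{j=1}^N\big(j+t\sqrt\mu\,\big)^{\alpha-r/2}\,\big(\|x_0\|+t_0\|v_0\|\big). \tag{12}
$$

4. ***Overshoot.*** *For $t_0\ge0$ and $t_0^2\rho\le L$,*
$$
C_r^{-1}\,\mathcal K_{r/2}(\mathcal G)\le\mathcal M(\mathcal G)\le C_{r,L}\,N\,\mathcal K_{r/2}(\mathcal G). \tag{13}
$$

*Proof.* Part 3 is contained in Lemma 3. Part 4 follows from Lemma 4, from (12) with $\alpha=r/2$, and from $\|\Pi\|\le\mathcal K_{r/2}(\mathcal G)$.

For part 1, stability implies $\mathcal K_{r/2}(\mathcal G)<\infty$ by Lemma 4. The converse follows from (6) and (9). Proposition 1 gives the remaining equivalence.

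For part 2, sufficiency and the rate follow from (6) and from (9) with $\alpha=m-1$ and $\mu>0$. Conversely, if all solutions converge, then $\mathcal M(\mathcal G)<\infty$, so $\mathcal G$ is admissible and $m\le1+r/2$. If $\mathcal G=0$, then $m=1$ and we are done. Otherwise $\mathcal G$ has a block of size $m$ at some $\omega^2>0$. In a Jordan basis, the corner entry of that block of the matrix solution $\Phi(t\sqrt{\mathcal G})$ is, by (B4),
$$
\frac{\partial_\lambda^{m-1}\Phi(t\sqrt\lambda)}{(m-1)!}\bigg|_{\lambda=\omega^2}=b\,t^{\,m-1-r/2}\big[\cos(\omega t+\theta)+O(1/t)\big]
$$
for some $b\ne0$ and $\theta\in\mathbb R$. This excludes $m=1+r/2$ and shows that the rate is attained. □

**Remark 1** (Comparison with [1, 2]). For $r=3$ and symmetric positive semidefinite $\mathcal G$, parts 1 and 2 give the stability, limit and rate of [1, Theorem 1]. For diagonalizable $\mathcal G$ with eigenvector matrix $V$, the transient bound of [2, Theorem 3] is proportional to $\|V\|\|V^{-1}\|$, and its velocity term blows up as $\mu\downarrow0$. For $r=3$ and any $\alpha<1/2$, (6) and (12) give
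$$
\sup_{t\ge t_0}\|x(t)\|\le C_{\alpha,L}\,\mathcal K_\alpha(\mathcal G)\big(\|x_0\|+t_0\|v_0\|\big),
$$
with no dependence on $N$ or $\mu$. Here $\mathcal K_\alpha(\mathcal G)\le\|V\|\|V^{-1}\|$, and the last section shows that the gap can be arbitrarily large.

## Worst-Case Pseudo-Gradients

In this section $t_0=0$. Both constructions place eigenvalues at the squares of consecutive peaks. Their contributions then add up in the trajectory and cancel in the resolvent.

### Triangular games: optimality of the finite-time bound

**Lemma 5** (A triangular extremal game). *Let $0\le\alpha\le r/2$, $N\ge4\lceil\alpha\rceil+4$ and $\tau\ge0$. There is a real triangular $N\times N$ matrix $\mathcal G$ with distinct eigenvalues greater than $\tau^2$ such that $\|X_{\mathcal G}(1)\|\ge c\,\mathcal K_\alpha(\mathcal G)S_N(\tau)$.*

*Proof.* **Step 1 (A scalar functional).** Let $k=\lceil\alpha\rceil+1$. Let $\omega_0$ be the smallest peak of sign $+1$ above $\tau$, and put $\omega_j=\omega_0+\pi j\asymp1+\tau+j$. With $DF(\omega)=F(\omega)-F(\omega+\pi)$, define
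$$
\Lambda(F)=\sum_{j=0}^{N-1-k}(-1)^j\omega_j^\alpha\,D^kF(\omega_j)=\sum_{j=0}^{N-1}b_jF(\omega_j).
$$
Then $\sum_jb_j=0$. By (3), every term in the expansion of $\Lambda(\Phi)$ is positive. Since $N-k\ge N/2$,
$$
\Lambda(\Phi)\ge c\sum_{j=0}^{N-1-k}\omega_j^{-\delta}\ge c\,S_N(\tau). \tag{14}
$$

Now fix $p$ with $\sigma>0$ and let $d_j=|p-i\omega_j|\ge\sigma$. For $F(\omega)=(p-i\omega)^{-1}$ we have $|D^kF(\omega_j)|=k!\,\pi^k/(d_j\cdots d_{j+k})$. Also $\omega_j\le|p|+d_j\le2d_j|p|/\sigma$. Therefore
$$
|\Lambda(F)|\le C\Big(\frac{|p|}\sigma\Big)^\alpha\sum_j\frac{d_j^\alpha}{d_j\cdots d_{j+k}} .
$$
If $\sigma\ge1$, then $d_{j+l}\asymp d_j$ for $l\le k$, and the sum is at most $C\sum_jd_j^{-2}\le C/\sigma$. If $\sigma<1$, at most one $d_j$ is below $1$, and the sum is at most $C\sigma^{-1}\sum_j(1+d_j)^{-2}\le C/\sigma$. The same estimate holds for $(p+i\omega)^{-1}$. By (5),
$$
\Big|\sum_jb_j\frac p{p^2+\omega_j^2}\Big|\le C\frac{|p|^\alpha}{\sigma^{\alpha+1}}. \tag{15}
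$$

**Step 2 (Realization as a matrix entry).** Put $\lambda_j=\omega_j^2$ and let $A>1$. Index rows and columns by $0,\dots,N-1$. Let $\mathcal G$ have diagonal entries $\lambda_j$, together with
$$
\mathcal G_{0j}=A,\quad \mathcal G_{j,N-1}=Ab_j(\lambda_j-\lambda_0)(\lambda_j-\lambda_{N-1})\quad(0<j<N-1),\qquad \mathcal G_{0,N-1}=A^2\sum_jb_j\lambda_j,
$$
and zeros elsewhere. The divided-difference formula for functions of a triangular matrix gives
$$
f(\mathcal G)_{0,N-1}=\mathcal G_{0,N-1}f[\lambda_0,\lambda_{N-1}]+\sum_{0<j<N-1}\mathcal G_{0j}\mathcal G_{j,N-1}f[\lambda_0,\lambda_j,\lambda_{N-1}]=A^2\sum_jb_jf(\lambda_j).
$$
The second equality uses Newton's interpolation formula at $\lambda_0,\lambda_{N-1}$ and $\sum_jb_j=0$.

Every other entry of $f(\mathcal G)$ is a linear combination of the $f(\lambda_j)$ with coefficients $O(A)$ as $A\to\infty$, for fixed $N$ and $\tau$. So (5) and (15) give $\mathcal K_\alpha(\mathcal G)\le CA^2+O(A)$, while (14) gives $\|X_{\mathcal G}(1)\|\ge cA^2S_N(\tau)$. Taking $A$ large completes the proof. □

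### Nearly decoupled games: resolvent constant close to one

The games of Lemma 5 are strongly coupled, and their resolvent constants are large. For $\alpha>0$, the next construction avoids both features. Its two-sided power weight is adapted from the weighted shifts of Bonilla and Müller [10]. Tensoring with a Jordan-type block to increase growth appears in [11, Example 3.5].

**Lemma 6** (A weighted circulant). *Let $\alpha>0$ and $k=\lceil\alpha\rceil$. For every integer $n\ge2$ and real $T\ge n$, there are a real diagonalizable matrix $B$ of size $2n(k+1)$, with spectrum in $[0,\infty)$, and orthogonal real unit vectors $u,v$ with the following properties.*

1. *$\|B\|\le C$, and $\|(zI-B)^{-1}\|\le Cy^{-1}(1+1/y)^\alpha$ whenever $y=|\Im z|>0$.*
2. *There are $b_j\ge0$ with $\sum_jb_j\ge c\,nT^\alpha$ such that, for every entire $F$,*
$$
v^\top F(TB)u=\sum_{j=0}^{n+k}(-1)^jb_jF(\pi j).
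$$

*Proof.* **Step 1 (A weighted convolution bound).** For $a\in\mathbb Z_{2n}$, let $\langle a\rangle$ be one plus the cyclic distance from $a$ to $0$. Put
$$
\beta=\frac{\alpha+1}2>\frac12,\qquad w_a=\Big(\frac{\langle a\rangle}{\langle a-n\rangle}\Big)^\beta,\qquad W=\operatorname{diag}(w_a),\qquad\theta_j=\frac{\pi j}n .
$$
For a smooth $2\pi$-periodic $f$, let $f^\sharp(a)=\frac1{2n}\sum_{j\in\mathbb Z_{2n}}f(\theta_j)e^{ia\theta_j}$, and let $Z_f$ be the circulant with entries $f^\sharp(a-b)$. Its eigenvalues are the $f(\theta_j)$, and $Z_fZ_g=Z_{fg}$. It is real symmetric when $f$ is real and even. We claim that
$$
\|WZ_fW^{-1}\|\le C[f],\qquad[f]\triangleq\sup_{l\in\mathbb Z}(1+|l|)^{2\beta}|\hat f(l)|, \tag{16}
$$
where $\hat f(l)$ are the Fourier coefficients.

Since $f^\sharp(a)=\sum_l\hat f(2nl-a)$ and $2\beta>1$, we have $|f^\sharp(a)|\le C[f]\langle a\rangle^{-2\beta}$. With $d=\langle a-b\rangle$, the inequalities $\langle a\rangle\le\langle b\rangle+d$ and $\langle b-n\rangle\le\langle a-n\rangle+d$ give
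$$
d^{-2\beta}\frac{w_a}{w_b}\le C\big(d^{-\beta}+\langle b\rangle^{-\beta}\big)\big(d^{-\beta}+\langle a-n\rangle^{-\beta}\big).
$$
Expand the product. The matrix with entries $d^{-2\beta}$ has bounded row and column sums, and the other three matrices have bounded Frobenius norm, all because $2\beta>1$. This proves (16).

**Step 2 (The basic matrix).** Fix smooth, even, nonnegative, $2\pi$-periodic functions $\varphi,\chi$ with the following behavior on $[0,\pi]$:

- $\varphi$ is nondecreasing, and $\varphi(\theta)=\theta$ on $[\frac\pi4,\frac{3\pi}4]$;
- $\chi$ vanishes outside $[\frac\pi4,\frac{3\pi}4]$, and $\chi=1$ on $[\frac\pi3,\frac{2\pi}3]$.

Let $H=WZ_\varphi W^{-1}$. By (16), $\|H\|\le C$.

Consider $f=(z-\varphi)^{-1}$. If $y\ge1$, its derivatives of orders $0,\dots,k+1$ are $O(1/y)$, so $[f]\le C/y$. If $y\le1$, then for each integer $1\le s\le k+1$,
$$
|f^{(s)}|\le C|\varphi'|\,|z-\varphi|^{-s-1}+Cy^{-s}.
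$$
Changing variables on the two intervals where $\varphi$ is monotone gives $\|f^{(s)}\|_{L^1}\le Cy^{-s}$. Thus $|\hat f(l)|\le C(y|l|)^{-s}$ for $l\ne0$, with $s=1$ and with $s=k+1$, and hence also with $s=\alpha+1$. As $|\hat f(0)|\le1/y$, we get $[f]\le Cy^{-\alpha-1}$. In both cases (16) yields
$$
\|(zI-H)^{-1}\|\le Cy^{-1}(1+1/y)^\alpha. \tag{17}
$$

Let $u_0=W\chi^\sharp$. Smoothness gives $|\chi^\sharp(a)|\le C\langle a\rangle^{-3\beta}$, and $w_a\le w_0\langle a\rangle^{2\beta}$, so $\|u_0\|\le Cw_0$. Moreover,
$$
e_n^\top F(H)u_0=\frac{w_n}n\sum_{0<j<n}(-1)^j\chi(\theta_j)F\Big(\frac{\pi j}n\Big),\qquad\frac{w_n}{w_0}=(1+n)^{\alpha+1},\qquad\sum_{0<j<n}\chi(\theta_j)\ge cn. \tag{18}
$$

**Step 3 (Passing from $n$ to $T$).** Put $h=n/T\le1$ and $q=h^{-\alpha/k}/T$. Then $(qT)^k=h^{-\alpha}\ge1$ and $q^k\le h^{k-\alpha}\le1$. Let $E$ be upper bidiagonal, with diagonal entries $\pi l/T$ for $0\le l\le k$ and superdiagonal entries $-q$. Define
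$$
B=I_{k+1}\otimes hH+E\otimes I_{2n}.
$$
The summands commute and are diagonalizable with nonnegative spectrum, so the same is true of $B$. Also $\|B\|\le C$. By the divided-difference formula, block $(l,l+s)$ of $F(B)$ is
$$
\frac{(qT)^s}{\pi^ss!}\sum_{j=0}^s(-1)^j\binom sjF\Big(hH+\frac{\pi(l+j)}TI\Big), \tag{19}
$$
for any $F$ holomorphic near the spectrum.

By (17), the resolvent at $z$ of any real translate of $hH$ has norm at most $Cy^{-1}(1+h/y)^\alpha$. If $y\le h$, then (19) bounds each block of $(zI-B)^{-1}$ by $Ch^{-\alpha}y^{-1}(h/y)^\alpha=Cy^{-\alpha-1}$. If $y\ge h$, we instead write block $(l,l+s)$ as $(-q)^s$ times a product of $s+1$ such resolvents. Since $q^k\le y^{k-\alpha}$, its norm is at most
$$
Cy^{-1}\big(1+(q/y)^k\big)\le Cy^{-1}(1+y^{-\alpha}).
$$
This proves property 1.

Finally, take $u=e_k\otimes u_0/\|u_0\|$ and $v=e_0\otimes e_n$, which are orthogonal because $k\ge1$. Apply (19) to $F(T\,\cdot)$ with $l=0$ and $s=k$, and then use (18). The result is an alternating sum as in property 2, with $\sum_jb_j\ge c\,h^{-\alpha}n^{\alpha+1}=c\,nT^\alpha$. □

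**Lemma 7** (A nearly decoupled extremal game). *Let $\alpha>0$, $k=\lceil\alpha\rceil$ and $0<\varepsilon<1$. There are $\eta\in(0,\frac14)$ and $c_\varepsilon>0$, depending only on $r,\alpha,\varepsilon$, with the following property. For every peak $\omega$ of sign $\pm$, every integer $2\le n\le\eta\omega$ and every $N\ge2n(k+1)$, some diagonalizable $\mathcal G\in\mathbb R^{N\times N}$ with spectrum in $[\omega^2,\infty)$ satisfies*
$$
\|\mathcal G-\omega^2I\|\le\varepsilon\omega^2,\qquad\mathcal K_\alpha(\mathcal G)\le1+\varepsilon,\qquad\pm\,e_2^\top X_{\mathcal G}(1)e_1\ge c_\varepsilon\,n\,\omega^{-\delta}.
$$

*Proof.* Take $B$ from Lemma 6 with $T=\eta\omega$, and put $\mathcal G=\omega^2(I+\eta B)^2$. The first inequality holds for small $\eta$.

By scale invariance, we may compute $\mathcal K_\alpha$ for $(I+\eta B)^2$. For this matrix, $R(p)$ is the average of $(pI-i(I+\eta B))^{-1}$ and the analogous term with $-i$. The two terms are estimated in the same way, so consider the first, multiplied by $\sigma^{\alpha+1}|p|^{-\alpha}$.

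- If $|p-i|\ge\sqrt\eta$, a Neumann series bounds it by $(1-C\sqrt\eta)^{-1}$.
- If $|p-i|<\sqrt\eta$, then $|p|\ge\frac12$ and $\sigma<\sqrt\eta$. Property 1 bounds it by $C(\sigma+\eta)^\alpha\le C\eta^{\alpha/2}$.

Hence $\mathcal K_\alpha(\mathcal G)\le1+\varepsilon$ for small $\eta$.

Since $X_{\mathcal G}(1)=\Phi(\omega I+TB)$, property 2 and (3) give
$$
\pm\,v^\top X_{\mathcal G}(1)u\ge c\sum_{j=0}^{n+k}b_j(\omega+\pi j)^{-r/2}\ge c\,n(\eta\omega)^\alpha\omega^{-r/2}.
$$
To finish, add a direct summand $\omega^2I$ to reach size $N$, and change to an orthonormal basis in which $u=e_1$ and $v=e_2$. □

**Theorem 2** (Sharpness). *Let $r>1$, $\alpha\ge0$, $t_0=0$ and $N\ge4\lceil\alpha\rceil+4$. Fix $t>0$ and $\mu\ge0$, and put $\tau=t\sqrt\mu$. Each of the following holds for some diagonalizable $\mathcal G\in\mathbb R^{N\times N}$ whose eigenvalues exceed $\mu$.*

1. ***Optimality of (12).*** *If $\alpha\le r/2$, then $\|X_{\mathcal G}(t)\|\ge c\,\mathcal K_\alpha(\mathcal G)\,S_N(\tau)$.*

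2. ***Nearly decoupled games.*** *If $\alpha>0$ and $0<\varepsilon<1$, then $\mathcal K_\alpha(\mathcal G)\le1+\varepsilon$, $\|\mathcal G-\lambda I\|\le\varepsilon\lambda$ for some $\lambda>0$, and*
$$
\|X_{\mathcal G}(t)\|\ge c_\varepsilon\min\{N,1+\tau\}\,(1+\tau)^{\alpha-r/2}.
$$
*If also $\alpha\le r/2$ and $r\ne2\alpha+2$, the right side can be replaced by $c_\varepsilon S_N(\tau)$.*

3. ***Critical damping.*** *If $\alpha>0$, $r=2\alpha+2$ and $0<\gamma<1$, then $\mathcal K_\alpha(\mathcal G)\le C_\gamma$ and $\mathcal M(\mathcal G)\ge c_\gamma(\log N)^\gamma$, with constants depending only on $\alpha$ and $\gamma$.*

*Proof.* By scaling, assume $t=1$. Part 1 is Lemma 5.

For part 2, apply Lemma 7 with the smallest peak $\omega>\max\{\tau,2/\eta\}$ and
$$
n=\min\big\{\lfloor N/(2k+2)\rfloor,\ \lfloor\eta\omega\rfloor\big\}.
$$
Up to constants depending on $\varepsilon$, we have $\omega\asymp1+\tau$ and $n\asymp\min\{N,1+\tau\}$. This gives the first claim. For $\delta>1$, the second claim follows from (1). For $0\le\delta<1$, apply the first claim with $N+\tau$ in place of $\tau$, and then use (1).

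For part 3, both $\mathcal K_\alpha$ and $\mathcal M$ are scale invariant, so it suffices to find $\mathcal G$ with positive spectrum. We combine many scales by means of a conditional trigonometric basis, a device used for the Kreiss matrix theorem in [12, 13].

**Step 1 (The blocks).** Use Lemma 7 with $\varepsilon=\frac12$, and let $\omega_*=\max\{\omega_r,2/\eta,2\pi\}$. For $0\le j<J$, choose peaks $\omega_j^\pm\in[2^j\omega_*,2^{j+1}\omega_*]$ of both signs, and take $n=\lfloor\eta\omega_j^\pm\rfloor$. Since $\delta=1$, we obtain matrices $\mathcal G_j^\pm$, of a common size at most $C2^J$, such that
$$
\xi_j^\pm\triangleq e_2^\top X_{\mathcal G_j^\pm}(1)e_1\qquad\text{satisfies}\qquad\pm\xi_j^\pm\ge c.
$$

**Step 2 (The basis).** Define a real positive definite $J\times J$ matrix $V$ by
$$
\|Va\|^2=\int_{-\pi}^\pi\Big|\sum_{j=0}^{J-1}a_j\cos j\theta\Big|^2\,|\tan(\theta/2)|^\gamma\,d\theta .
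$$
The theorem of Hunt, Muckenhoupt and Wheeden [14] states that the Fourier partial sum operators are uniformly bounded on $L^2(w)$ if the product of the averages of $w$ and $1/w$ is bounded over all arcs. This condition holds here, because the weight has only power singularities, with exponents $\pm\gamma\in(-1,1)$. Thus the projections $P_l$ onto the first $l$ coordinates satisfy $\|VP_lV^{-1}\|\le C_\gamma$.

The multiplier $\operatorname{diag}((-1)^j)$ acts as translation by $\pi$. The Dirichlet kernel $1+2\sum_{0<j<J}\cos j\theta$ is bounded in modulus by $C\min\{J,|\theta|^{-1}\}$, and it is at least $cJ$ on $|\theta|\le1/J$. Its squared weighted norm is therefore at most $C_\gamma J^{1-\gamma}$, while that of its translate is at least $cJ^{1+\gamma}$. Hence
$$
\|V\operatorname{diag}((-1)^j)V^{-1}\|\ge c_\gamma J^\gamma. \tag{20}
$$

**Step 3 (The resolvent).** Choose a sign for each $j$, drop it from the notation, and put
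$$
\mathcal G=(V\otimes I)\Big(\bigoplus_j\mathcal G_j\Big)(V^{-1}\otimes I).
$$
Write $p(p^2I+\mathcal G_j)^{-1}=p^{-1}\mathbf 1_{\{2^j\omega_*\le|p|\}}I+E_j$. Neumann series give $\|E_j\|\le C\omega_j^2/|p|^3$ if $\omega_j\le|p|/2$, and $\|E_j\|\le C|p|/\omega_j^2$ if $\omega_j>2|p|$. At most three indices remain, and for them we use $\mathcal K_\alpha(\mathcal G_j)\le\frac32$. Therefore
$$
\sum_j\|E_j\|\le C|p|^\alpha\sigma^{-\alpha-1}.
$$
The indicator terms form $p^{-1}P_l\otimes I$ for some $l$, and each coordinate projection is a difference of two $P_l$. It follows that $\mathcal K_\alpha(\mathcal G)\le C_\gamma$ for every choice of signs.

**Step 4 (The trajectory).** We have
$$
(I\otimes e_2^\top)X_{\mathcal G}(1)(I\otimes e_1)=V\operatorname{diag}(\xi_j)V^{-1}.
$$
The norm of the right side is convex in $(\xi_j)$, so its maximum over the box $\prod_j[\xi_j^-,\xi_j^+]$ is attained at a vertex. The box contains the point $(c(-1)^j)_j$. By (20), some choice of signs gives $\|X_{\mathcal G}(1)\|\ge c_\gamma J^\gamma$.

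The size of $\mathcal G$ is at most $CJ2^J$. For large $N$, take $J\asymp\log N$ and add an identity summand. For bounded $N$, take $\mathcal G=I$. □

**Corollary 1** (Damping and the number of players). *Let $r>1$, $t_0=0$ and $N\ge4\lceil\alpha\rceil+4$. Over real $N\times N$ matrices with $\mathcal K_\alpha<\infty$, the worst overshoot is as follows. In the last column $\alpha>0$, the number $K>1$ is fixed, and constants may depend on $K$.*

| Damping | $\sup\mathcal M/\mathcal K_\alpha$ | $\sup\{\mathcal M:\mathcal K_\alpha\le K\}$ |
|---|---|---|
| $r>2\alpha+2$ | $\asymp1$ | $\asymp1$ |
| $r=2\alpha+2$ | $\asymp\log N$ | at most $C\log N$; at least $c_\gamma(\log N)^\gamma$ if $0<\gamma<1$ and $K\ge C_\gamma$ |
| $2\alpha\le r<2\alpha+2$ | $\asymp N^{\alpha+1-r/2}$ | $\asymp N^{\alpha+1-r/2}$ |
| $r<2\alpha$ | $\infty$ | $\infty$ |

*Proof.* For $r\ge2\alpha$, Proposition 1 and (12) give $\mathcal M\le C\mathcal K_\alpha S_N(0)$, and (1) evaluates $S_N(0)$. The lower bounds follow from Theorem 2 with $\mu=0$. For $r<2\alpha$, let $\tau\to\infty$ in part 2 of Theorem 2. □

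### Remarks on the Kreiss matrix theorem

The classical Kreiss matrix theorem, in its sharp form [7, 8], states that an $N\times N$ matrix with $\|(zI-A)^{-1}\|\le K/\Re z$ on $\Re z>0$ satisfies $\|e^{tA}\|\le eNK$ for $t\ge0$. That theorem concerns autonomous systems. Inequality (13) is its counterpart for (2). By Theorem 2, the factor $N$ in (13) is needed even when $\mathcal K_{r/2}(\mathcal G)\le1+\varepsilon$.

**Remark 2** (Related estimates). Polynomial resolvent growth is known to give dimension-free semigroup bounds [11] and a smooth functional calculus [15, Proposition 3.9]. The upper bound in the first row of Corollary 1 is of that kind, and we claim no novelty for it alone. The contribution here is the exact joint dependence on time and dimension, together with the lower bounds. Transient growth of accelerated methods in optimization, where the Hessian is symmetric, is studied in [5].

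**Remark 3** (Cases not determined). Part 1 of Theorem 2 identifies the best bound that is linear in $\mathcal K_\alpha$, for every $\alpha\le r/2$. Under a fixed constraint $\mathcal K_\alpha\le K$, we have not determined the exact finite-time order when $\alpha=0$ or when $r=2\alpha+2$.

## Worked Examples

All examples use the standard damping $r=3$.

**A defective game.** The matrix $\begin{bmatrix}0.1&-0.1\\0&0.1\end{bmatrix}$ is simulated in [1] but is covered by neither [1] nor [2]. It is admissible with $m=2$. By Theorem 1, every trajectory tends to $0$, and the worst-case rate is exactly $t^{-1/2}$. A Jordan block of size three is unstable.

**An ill-conditioned eigenbasis.** For $0<\alpha,\epsilon<1$, let $\mathcal G=\begin{bmatrix}1&\epsilon^{1-\alpha}\\0&1+\epsilon\end{bmatrix}$. Its spectral projectors have norm at least $\epsilon^{-\alpha}$, so every eigenbasis has condition number at least $\epsilon^{-\alpha}$. The off-diagonal entry of $R(p)$ is
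$$
-\frac{\epsilon^{1-\alpha}\,p}{(p^2+1)(p^2+1+\epsilon)} .
$$
The larger factor in the denominator has modulus at least $\max\{\epsilon/2,\ \sigma/(4|p|)\}$. Applying (5) to the other factor gives $\mathcal K_\alpha(\mathcal G)\le5$. So (12) is uniform as $\epsilon\downarrow0$, whereas the bound of [2] diverges.

**The rate with many players.** Take $\alpha=0$, $t_0=0$ and $\tau=t\sqrt\mu\ge1$. The worst error per unit of $\mathcal K_0(\mathcal G)\|x_0\|$ has order $\tau^{-1/2}$ for $\tau\le N$ and order $N\tau^{-3/2}$ for $\tau\ge N$. In this worst-case sense, the rate $t^{-3/2}$ of [1, 2] begins only at time $N/\sqrt\mu$.

**Overshoot in a strongly monotone game.** Take $\alpha=3/2$, $t_0=0$ and $0<\varepsilon<1$. For each $N\ge12$, Theorem 2 and scaling give a diagonalizable $\mathcal G$ with positive spectrum, $\|\mathcal G-I\|\le\varepsilon$ and $\mathcal K_{3/2}(\mathcal G)\le1+\varepsilon$, whose overshoot is at least $c_\varepsilon N$. Every NAGD trajectory of this game converges to the unique Nash equilibrium. Gradient play in the same game has no overshoot, since $\|e^{-t\mathcal G}\|\le e^{-(1-\varepsilon)t}$.

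## References

[1] J. Paek. *Nesterov's accelerated gradient descent as a Nash-equilibrium seeking algorithm for quadratic games.* Manuscript, December 2025.

[2] J. Paek. *Bessel function analysis of Nesterov's ODE in N-player quadratic games.* arXiv:2602.16982, 2026.

[3] W. Su, S. Boyd, and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *J. Mach. Learn. Res.*, 17(153):1–43, 2016.

[4] D. E. Ochoa, M. Abdelgalil, and J. I. Poveda. On the instability of Nesterov's ODE under non-conservative vector fields. *IEEE Control Syst. Lett.*, 9:2639–2644, 2025.

[5] H. Mohammadi, S. Samuelson, and M. R. Jovanović. *Transient growth of accelerated optimization algorithms.* arXiv:2103.08017.

[6] F. W. J. Olver, D. W. Lozier, R. F. Boisvert, and C. W. Clark, editors. *NIST Handbook of Mathematical Functions.* Cambridge University Press, 2010.

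[7] R. J. LeVeque and L. N. Trefethen. On the resolvent condition in the Kreiss matrix theorem. *BIT*, 24:584–591, 1984.

[8] M. N. Spijker. On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem. *BIT*, 31:551–555, 1991.

[9] A. V. Glushak. Family of Bessel operator functions. *Itogi Nauki i Tekhniki. Sovrem. Mat. Pril. Temat. Obz.*, 187:36–43, 2020.

[10] A. Bonilla and V. Müller. *Kreiss bounded and uniformly Kreiss bounded operators.* arXiv:1912.07931.

[11] J. Rozendaal and M. Veraar. *Sharp growth rates for semigroups using resolvent bounds.* arXiv:1712.00692.

[12] M. N. Spijker, S. Tracogna, and B. D. Welfert. About the sharpness of the stability estimates in the Kreiss matrix theorem. *Math. Comp.*, 72:697–713, 2003.

[13] N. Nikolski. Sublinear dimension growth in the Kreiss matrix theorem. *Algebra i Analiz*, 25(3), 2013.

[14] R. Hunt, B. Muckenhoupt, and R. Wheeden. Weighted norm inequalities for the conjugate function and Hilbert transform. *Trans. Amer. Math. Soc.*, 176:227–251, 1973.

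[15] C. Kriegler and L. Weis. *Paley–Littlewood decomposition for sectorial operators and interpolation spaces.* arXiv:1407.0821.
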